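\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times,booktabs,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\lcb}{\mathrm{lcb}}
\newcommand{\ucb}{\mathrm{ucb}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Robust Satisficing Estimation:\\ The Exact Price of Not Knowing the Confidence Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators with optimal high-probability guarantees usually take the failure probability $\delta$ as an input. This paper determines what a single estimator can guarantee for all $\delta$ at once, for any bounded linear functional over a dominated convex model. We view $\log(1/\delta)/n$ as an unknown ambiguity radius and, following robust satisficing, output the estimate of least fragility. For every $n$, its error is at most $(1+o(1))\,\omega(\log(1/\delta)/n)$ with probability $1-\delta$. Here $\omega$ is the Kullback--Leibler modulus of the functional, and the $o(1)$ term depends only on $\delta$. A matching lower bound identifies the optimal constant. When the minimax rate is $n^{-\gamma}$, this constant exceeds that of estimators tuned to $\delta$ by a factor between $3^{1/2-\gamma}$ and $2$. Hence adaptation to the confidence level is never free when $\gamma<1/2$. As an application, we find the optimal constant for mean estimation with infinite variance, which gives a sharp answer to a question of Devroye, Lerasle, Lugosi and Oliveira.
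\end{abstract}

\section{Introduction}

{\em Linear functional estimation} covers many basic learning tasks, including estimating a mean, a density at a point, and the value of a policy from logged data. When the model is convex, the difficulty of the task is governed by a Hellinger modulus of continuity \cite{donoho,polyanskiy}. The same holds for high-probability guarantees, where risk is measured by the worst-case $(1-\delta)$-quantile of the error \cite{ma}. Given $\delta$, Juditsky and Nemirovski \cite{jn09} construct an affine estimator that is nearly minimax at that level. For heavy-tailed means, estimators with sharp constants are given in \cite{catoni,leevaliant,bhatt,vanparys}.

All of these estimators are {\em tuned} to $\delta$, and they may be poor at other levels. Devroye et al.\ \cite{dllo} initiated the systematic study of {\em multiple-$\delta$} estimators, which we call {\em untuned}. Their general construction intersects confidence intervals, in the spirit of Lepski's method \cite{lepski}. It guarantees the length of an interval where a tuned estimator guarantees half of it, so it loses a factor of at least two. They avoid this loss under bounded kurtosis, and Minsker \cite{minsker} avoids it over a range of levels when more than two moments exist. For infinite variance, Devroye et al.\ ask whether untuned estimators can perform like tuned ones \cite[Section~3.1]{dllo}. They also leave aside the characterization of the classes that admit sub-Gaussian estimators with a class-wide scale \cite[Section~1]{dllo}. Up to unspecified constants, interval intersection can be applied to both questions. To our knowledge, it has remained open whether its loss is real, and what the best untuned guarantee is.

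Decision making under distribution shift has a similar difficulty. {\em Distributionally robust optimization} (DRO) needs the radius of an ambiguity set, and its guarantee concerns that radius only. {\em Robust satisficing} (RS), formulated by Long et al.\ \cite{long} on the basis of Simon's satisficing \cite{simon}, needs no radius. It fixes an aspiration level and minimizes the {\em fragility}, which is the worst shortfall per unit of shift. Saday et al.\ \cite{saday} showed how to learn with this objective. They compute an estimated fragility from confidence bounds, select its minimizer, and prove that the estimated fragility does not exceed the true one. One decision then carries a guarantee for every size of shift.

We carry this scheme over to estimation, with $\log(1/\delta)/n$ as the radius. A tuned estimator solves a DRO problem, and an untuned estimator should solve an RS problem.

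\textbf{Contributions.}
\begin{itemize}
\item We propose the {\em Fragility-Minimizing Estimator} (FraME). With a matching converse, its guarantee characterizes the error profiles that one estimator can attain in a convex model (Theorems \ref{thm:upper} and \ref{thm:lower}). No entropy or smoothness condition is needed.
\item We prove that the Kullback--Leibler (KL) modulus is always an attainable profile (Theorem \ref{thm:kl}). This characterizes the convex models that admit sub-Gaussian estimators, with the optimal scale (Corollary \ref{cor:subg}).
\item We determine the optimal untuned constant whenever the minimax rate is $n^{-\gamma}$. It is between $3^{1/2-\gamma}$ and $2$ times the tuned constant (Theorem \ref{thm:price}).
\item We compute this constant for the mean under a moment of order $\alpha\in(1,2)$. The price of being untuned exceeds $1$ for every such $\alpha$ and tends to $2$ as $\alpha\downarrow1$ (Theorem \ref{thm:heavy}). For a Lipschitz density at a point, the price is $2^{1/3}$ (Theorem \ref{thm:density}).
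\end{itemize}

\textbf{Organization.} Section \ref{sec:problem} defines the problem, Section \ref{sec:alg} presents FraME, and Section \ref{sec:analysis} analyzes it. Section \ref{sec:apps} contains the applications and Section \ref{sec:conclusion} discusses limitations. The main text gives proof sketches, and Appendix \ref{app:proofs} gives full proofs.

\section{Problem definition}\label{sec:problem}

Let $\Theta$ be a convex subset of a real vector space. Each $\theta\in\Theta$ determines a distribution $P_\theta$ on a measurable space and a number $T(\theta)$, and both maps are affine in $\theta$. The learner knows the model, observes $X_1,\ldots,X_n$ drawn independently from an unknown $P_\theta$, and outputs an estimate $\hat T$ of $T(\theta)$. We write $t=\log(1/\delta)$. The {\em error profile} of $\hat T$ is
\begin{align*}
\err(\hat T,t):=\inf\Big\{x\ge0:\ \sup_{\theta\in\Theta}P_\theta^n\big(|\hat T-T(\theta)|>x\big)\le e^{-t}\Big\}~.
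\end{align*}
When the infimum is finite it is attained, because tail probabilities are right-continuous.

\begin{example}
In off-policy evaluation, $\theta$ is the joint law of a context and a vector of bounded rewards. A known logging policy picks an action, and the context, the action and its reward are recorded. Both the law of the record and the value of a target policy are affine in $\theta$. The same reported value may serve a routine comparison, where $\delta$ is moderate, and a safety review, where $\delta$ is tiny.
\end{example}

\textbf{Estimation objective.} Fix an aspiration level $\tau\ge0$ and a nondecreasing shape $\Delta:(0,\infty)\to(0,\infty)$. The RS objective is to achieve
\begin{align}
\err(\hat T,t)\le\tau+\kappa\,\Delta(t/n)\qquad\text{for all }t\ge1\label{eq:rs}
\end{align}
with $\kappa$ as small as possible. For instance, $\Delta(r)=\sqrt{2r}$ asks for sub-Gaussian tails. Any positive nondecreasing profile can be requested by taking $\tau=0$. Table \ref{tbl:comparison} compares this approach with the existing ones.

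\begin{table}[h]
\caption{Comparison of approaches. Guarantees are to first order as $t\to\infty$, with $r=t/n$.}\label{tbl:comparison}
\centering
\begin{tabular}{l|l|l}
\toprule
Method & Output & Error guarantee\\
\midrule
Tuned \cite{jn09} & Center of one confidence interval & $\Omega(r,r)/2$ at one level\\
Intersection \cite{dllo} & A point common to many intervals & at best $\Omega(r,r)$, at all levels\\
FraME & A point of least fragility & $\omega(r)$ at all levels\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Moduli and fragility.} The {\em KL modulus} is
\begin{align*}
\omega(r):=\sup\{|T(\theta)-T(\theta')|:\ \theta,\theta'\in\Theta,\ \KL(P_{\theta'}\|P_\theta)\le r\}~.
\end{align*}
For distributions $P,Q$ with densities $p,q$, let $\psi_s(P,Q):=-\log\int p^{1-s}q^s$. We call $(P,Q)$ {\em $(r_1,r_2)$-close} if
\begin{align*}
\psi_s(P,Q)\le(1-s)r_1+sr_2\qquad\text{for all }s\in(0,1)~.
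\end{align*}
This is the classical obstruction to testing $P$ against $Q$ with error exponents above $r_1$ and $r_2$ \cite{blahut}. The {\em two-level modulus} is
\begin{align*}
\Omega(r_1,r_2):=\sup\{|T(\theta)-T(\theta')|:\ (P_\theta,P_{\theta'})\text{ is $(r_1,r_2)$-close}\}~.
\end{align*}
With $i,j$ ranging over the positive integers and $(\cdot)^+:=\max\{0,\cdot\}$, the {\em fragility of the model} is
\begin{align}
\kappa_\tau:=\sup_{i,j\ge1}\frac{\big(\Omega(i/n,j/n)-2\tau\big)^+}{\Delta(i/n)+\Delta(j/n)}~.\label{eq:kappa}
\end{align}

\textbf{Performance measures.} Given an exponent $\gamma>0$, the {\em constant} of a family of estimators $(\hat T_{n,t})$ is
\begin{align*}
\limsup_{t\to\infty}\ \limsup_{n\to\infty}\ \frac{\err(\hat T_{n,t},t)}{(t/n)^\gamma}~.
\end{align*}
Let $C_{\rm tuned}$ be its infimum over all families. Let $C_{\rm untuned}$ be its infimum over the families that do not depend on $t$. The {\em price} of not knowing the confidence level is $C_{\rm untuned}/C_{\rm tuned}$.

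\textbf{Regularity assumptions.} The following is in force until the end of Section \ref{sec:analysis}.
\begin{assumption}\label{ass}
$T$ is bounded and not constant. All $P_\theta$ have densities with respect to one $\sigma$-finite measure $\nu$.
\end{assumption}
If $T$ is unbounded on a convex model, then $\omega(r)=\infty$ for all $r>0$, so boundedness is no restriction. Domination is used only to construct estimators. The lower bounds and the inequalities between moduli hold without it.

\textbf{Confidence bounds.} For integers $k\ge1$, let
\begin{align*}
d_k:=2+2\log(k+1),\qquad \epsilon_k:=(d_k^2/k)^{1/3},\qquad w_k:=1+7\epsilon_k~.
\end{align*}
The weights $w_k$ decrease to $1$. The next lemma gives one family of confidence bounds that is short for every {\em pair} of levels.

\begin{lem}\label{lem:conf}
There are almost surely finite statistics $\lcb_k,\ucb_k$, $k\ge1$, such that for all $\theta\in\Theta$ and $k\ge1$,
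\begin{align*}
P_\theta^n\big(\lcb_k\le T(\theta)\le\ucb_k\big)\ge1-e^{-k-1}~,
\end{align*}
and such that $\ucb_j-\lcb_i\le w_{\max\{i,j\}}\,\Omega(i/n,j/n)$ for all $i,j\ge1$ and all samples.
\end{lem}

The proof uses an unequal-level version of the affine intervals of \cite{jn09}. Taking extrema over an array of affine statistics is a device from adaptation to several classes \cite{cailow,jn20}. Here the array is indexed by pairs of confidence levels. The main difficulty is to show that a union bound over infinitely many levels costs nothing to first order.

\section{FraME for robust satisficing estimation}\label{sec:alg}

FraME treats $[\lcb_k,\ucb_k]$ as the ambiguity set of radius $k/n$. The {\em estimated fragility} of a candidate $x\in\R$ is
\begin{align}
\hat\kappa_\tau(x):=\sup_{k\ge1}\frac{\big(w_k^{-1}\max\{x-\lcb_k,\ \ucb_k-x\}-\tau\big)^+}{\Delta(k/n)}~.\label{eq:est}
\end{align}
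The following lemma plays the role of \cite[Lemma~2]{saday}.

\begin{lem}\label{lem:frag}
Almost surely, $\hat\kappa_\tau(\cdot)$ has a largest minimizer $\hat T$. This minimizer is measurable, and $\hat\kappa_\tau(\hat T)\le\kappa_\tau$.
\end{lem}

Algorithm \ref{alg} outputs this minimizer. It is not given a confidence level.

\begin{algorithm}[H]
Inputs: the model, $\tau$, $\Delta$, the sample $X_1,\ldots,X_n$\\
1. Form the bounds $\lcb_k,\ucb_k$ of Lemma \ref{lem:conf}\\
2. Form $\hat\kappa_\tau(\cdot)$ by \eqref{eq:est}\\
3. Output the largest $\hat T\in\arg\min_{x\in\R}\hat\kappa_\tau(x)$
\caption{FraME}\label{alg}
\end{algorithm}

\section{Error analysis}\label{sec:analysis}

The first two theorems show that $\kappa_\tau$ is, to first order, the optimal value in \eqref{eq:rs}.

\begin{thm}\label{thm:upper}
For every $n$, $\tau$ and $\Delta$, the output of FraME satisfies
\begin{align*}
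\err(\hat T,t)\le w_{\lfloor t\rfloor}\big(\tau+\kappa_\tau\Delta(t/n)\big)\qquad\text{for all }t\ge1~.
\end{align*}
\end{thm}

\textit{Proof Sketch:} When $T(\theta)\in[\lcb_k,\ucb_k]$, the error is at most $w_k(\tau+\hat\kappa_\tau(\hat T)\Delta(k/n))$. Lemma \ref{lem:frag} replaces the estimated fragility by the true one.\qed

\begin{thm}\label{thm:lower}
Fix $\lambda\in(0,1)$. Let $\Lambda:=\log\frac{1+\lambda}{1-\lambda}$ and $\bar t:=t+\sqrt{8(1+\Lambda)t}+2$. Every estimator satisfies
\begin{align*}
\err(\hat T,\bar t_1)+\err(\hat T,\bar t_2)\ge\lambda\,\Omega(t_1/n,t_2/n)\qquad\text{for all }t_1,t_2>0~.
\end{align*}
In particular, if $\kappa\ge0$ and $\err(\hat T,\bar t)\le\lambda(\tau+\kappa\Delta(t/n))$ for all $t\ge1$, then $\kappa\ge\kappa_\tau$.
\end{thm}

\textit{Proof Sketch:} Move a close pair slightly toward its midpoint, which bounds its likelihood ratio. Some geometric mixture $R$ of the new pair is within KL divergence $t_1/n$ of one member and $t_2/n$ of the other. Under $R^n$, the estimator misses one of the two targets with probability at least $1/2$. A change of measure transfers this event to the corresponding member.\qed

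The fragility involves all pairs of levels. Our key lemma reduces it to a single level. The geometric mixture just used lies outside the model in general. The lemma replaces it by an arithmetic mixture, which lies inside, with no loss in either radius.

\begin{lem}\label{lem:mix}
Let $(P,Q)$ be $(r_1,r_2)$-close with $r_1,r_2>0$. There is $s\in(0,1)$ such that $M_s:=sP+(1-s)Q$ satisfies
\begin{align*}
\KL(Q\|M_s)\le r_1\qquad\text{and}\qquad\KL(P\|M_s)\le r_2~.
\end{align*}
Consequently, $\Omega(r_1,r_2)\le\omega(r_1)+\omega(r_2)$.
\end{lem}

\begin{thm}\label{thm:kl}
For every $n$, FraME with $\tau=0$ and $\Delta=\omega$ satisfies
\begin{align*}
\err(\hat T,t)\le w_{\lfloor t\rfloor}\,\omega(t/n)\qquad\text{for all }t\ge1~.
\end{align*}
\end{thm}

\textit{Proof:} Lemma \ref{lem:mix} gives $\kappa_0\le1$. Apply Theorem \ref{thm:upper}.\qed

The KL modulus is the worst-case form of Bahadur's bound for consistent estimators \cite{bahadur}. For a fixed $\theta$, that bound is attainable in suitable exponential families but not in general \cite{kester}. Minimax large-deviation bounds at a prescribed accuracy are studied in \cite{puhalskii}. Theorem \ref{thm:kl} shows that one estimator attains the worst-case Bahadur bound in every model satisfying Assumption \ref{ass}, with a remainder that depends on neither $n$ nor the model.

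\begin{cor}\label{cor:subg}
Let $\sigma:=\sup_{r>0}\omega(r)/\sqrt{2r}$. If $\sigma<\infty$, then for every $n$ one estimator has $\err(\hat T,t)\le w_{\lfloor t\rfloor}\sigma\sqrt{2t/n}$ for all $t\ge1$. Conversely, if $\err(\hat T_n,t)\le\sigma'\sqrt{2t/n}$ for all $n$ and all $t$ above a fixed $t_0>0$, then $\sigma'\ge\sigma$.
\end{cor}

By the theorem of Bobkov and G\"otze \cite{bobkov}, $P$ has a $\sigma$-sub-Gaussian moment generating function exactly when $|\E_QX-\E_PX|\le\sigma\sqrt{2\KL(Q\|P)}$ for {\em all} $Q$. Corollary \ref{cor:subg} says that a sub-Gaussian {\em estimator} requires this inequality only for $Q$ in the model.

We now compare tuned and untuned estimators. Let
\begin{align*}
K:=\limsup_{r\downarrow0}\frac{\omega(r)}{r^\gamma},\qquad H:=\limsup_{r\downarrow0}\frac{\Omega(r,r)}{2r^\gamma}~.
\end{align*}

\begin{thm}\label{thm:price}
Suppose that $0<K<\infty$. Then $C_{\rm untuned}=K$, $C_{\rm tuned}=H$, and
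\begin{align*}
3^{1/2-\gamma}\le K/H\le2~.
\end{align*}
\end{thm}

\textit{Proof Sketch:} Theorem \ref{thm:kl} attains $K$. For the converse, fix $t_2$ in Theorem \ref{thm:lower} and let $t_1$ grow. The error at the fixed level becomes negligible, so the other error must cover the whole modulus. A tuned estimator is constrained only by $t_1=t_2$. The bounds on $K/H$ come from $\omega(r)\le\Omega(r,r)\le\frac2{\sqrt3}\omega(3r)$.\qed

\section{Applications}\label{sec:apps}

\textbf{Mean estimation with infinite variance.} Fix $\alpha\in(1,2)$ and $\gamma=1-1/\alpha$. Let $\mathcal M_\alpha$ consist of all distributions on $\R$ with $\E|X-\E X|^\alpha\le1$, and let the target be the mean. Other known moment bounds follow by scaling. The tuned rate $(t/n)^\gamma$ is established in \cite{bubeck,dllo}. This class is neither convex nor dominated, but a rough location estimate reduces it to a class that is both. For $u>0$ with $u\ne1$, let
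\begin{align*}
\phi(u):=u-1-\log u,\qquad h(u):=|u-1|^\alpha/\phi(u)^{\alpha-1}~.
\end{align*}

\begin{thm}\label{thm:heavy}
For $\mathcal M_\alpha$, we have $C_{\rm untuned}=K_\alpha$ and $C_{\rm tuned}=H_\alpha$, where
\begin{align*}
K_\alpha:=\sup_{0<v<1<u}\left(\frac{(u-1)h(v)+(1-v)h(u)}{u-v}\right)^{1/\alpha},\qquad H_\alpha:=\sqrt\alpha\,(2-\alpha)^{\frac{2-\alpha}{2\alpha}}~.
\end{align*}
The price satisfies $K_\alpha/H_\alpha\ge3^{\frac{2-\alpha}{2\alpha}}>1$ and tends to $2$ as $\alpha\downarrow1$. Moreover, for every $\zeta>0$ there are $t_0,c>0$ such that, for every $n$, one estimator has
\begin{align*}
\err(\hat T,t)\le(1+\zeta)K_\alpha(t/n)^\gamma\qquad\text{for all }t\in[t_0,cn]~.
\end{align*}
\end{thm}

The question of \cite{dllo} thus has a two-part answer. Untuned estimators match the tuned rate down to exponentially small $\delta$, but they never match the tuned constant. For $\alpha=3/2$, we have $H_\alpha\approx1.09$, while $(v,u)=(0.11,45)$ gives $K_\alpha>1.38$. We do not claim $H_\alpha$ as new. It is the constant of the Catoni-type estimator in \cite{bhatt} (see also \cite{vanparys}), and we rederive it for the comparison.

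\textbf{Density estimation at a point.} Fix $L,B>0$ with $B^2\le L$. Let $\Theta$ be the set of $L$-Lipschitz probability densities $f$ on $\R$ with $f\le B$, and let $T(f)=f(0)$.

\begin{thm}\label{thm:density}
With $\gamma=1/3$, we have $C_{\rm untuned}=(6LB)^{1/3}$ and $C_{\rm tuned}=(3LB)^{1/3}$.
\end{thm}

\section{Conclusion, limitations, and future research}\label{sec:conclusion}

Minimizing fragility gives the best first-order guarantee that one estimator can offer at all confidence levels in a convex model. The optimal constant is that of the KL modulus, and it is strictly worse than the tuned constant at every rate $n^{-\gamma}$ with $\gamma<1/2$.

Our results are information-theoretic. The confidence bounds come from a minimax theorem, and we make no claim about computing them efficiently. The bounds hold for every $t\ge1$, but they are sharp only as $t\to\infty$, and $w_k$ converges slowly (it exceeds $10$ at $k=10$).

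The optimal remainder is one direction for future work. Another is to find the smallest possible price for each $\gamma$, since we do not know whether $3^{1/2-\gamma}$ is tight. Vector-valued functionals need further ideas, because Lemma \ref{lem:frag} uses the fact that pairwise intersecting intervals share a point.

\begin{thebibliography}{99}\small
\bibitem{bahadur} R.~R. Bahadur. {\em Some Limit Theorems in Statistics}. SIAM, 1971.
\bibitem{vonbahr} B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. {\em Ann. Math. Statist.}, 1965.
\bibitem{bhatt} S.~Bhatt, G.~Fang, P.~Li and G.~Samorodnitsky. Nearly optimal Catoni's M-estimator for infinite variance. {\em ICML}, 2022.
\bibitem{blahut} R.~Blahut. Hypothesis testing and information theory. {\em IEEE Trans. Inform. Theory}, 1974.
\bibitem{bobkov} S.~Bobkov and F.~G\"otze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. {\em J. Funct. Anal.}, 1999.
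\bibitem{bubeck} S.~Bubeck, N.~Cesa-Bianchi and G.~Lugosi. Bandits with heavy tail. {\em IEEE Trans. Inform. Theory}, 2013.
\bibitem{cailow} T.~Cai and M.~Low. An adaptation theory for nonparametric confidence intervals. {\em Ann. Statist.}, 2004.
\bibitem{catoni} O.~Catoni. Challenging the empirical mean and empirical variance: a deviation study. {\em Ann. Inst. H. Poincar\'e Probab. Statist.}, 2012.
\bibitem{dllo} L.~Devroye, M.~Lerasle, G.~Lugosi and R.~I. Oliveira. Sub-Gaussian mean estimators. {\em Ann. Statist.}, 2016. arXiv:1509.05845.
\bibitem{donoho} D.~Donoho and R.~Liu. Geometrizing rates of convergence, II. {\em Ann. Statist.}, 1991.
\bibitem{fan} K.~Fan. Minimax theorems. {\em Proc. Natl. Acad. Sci. USA}, 1953.
\bibitem{jn09} A.~Juditsky and A.~Nemirovski. Nonparametric estimation by convex programming. {\em Ann. Statist.}, 2009.
\bibitem{jn20} A.~Juditsky and A.~Nemirovski. Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. {\em Information and Inference}, 2020.
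\bibitem{kester} A.~Kester and W.~Kallenberg. Large deviations of estimators. {\em Ann. Statist.}, 1986.
\bibitem{leevaliant} J.~C.~H. Lee and P.~Valiant. Optimal sub-Gaussian mean estimation in $\R$. {\em FOCS}, 2021.
\bibitem{lepski} O.~Lepski. On a problem of adaptive estimation in Gaussian white noise. {\em Theory Probab. Appl.}, 1990.
\bibitem{long} D.~Z. Long, M.~Sim and M.~Zhou. Robust satisficing. {\em Operations Research}, 2023.
\bibitem{ma} T.~Ma, K.~Verchand and R.~Samworth. High-probability minimax lower bounds. arXiv:2406.13447, 2024.
\bibitem{minsker} S.~Minsker. Efficient median of means estimator. arXiv:2305.18681, 2023.
\bibitem{vanparys} B.~van Parys and B.~Zwart. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899, 2026.
\bibitem{polyanskiy} Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616, 2019.
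\bibitem{puhalskii} A.~Puhalskii and V.~Spokoiny. On large-deviation efficiency in statistical inference. {\em Bernoulli}, 1998.
\bibitem{saday} A.~Saday, Y.~C. Y{\i}ld{\i}r{\i}m and C.~Tekin. Robust Bayesian satisficing. arXiv:2308.08291, 2023.
\bibitem{simon} H.~Simon. A behavioral model of rational choice. {\em Quart. J. Econ.}, 1955.
\bibitem{taneja} I.~J. Taneja. Refinement inequalities among symmetric divergence measures. {\em Aust. J. Math. Anal. Appl.}, 2005.
\end{thebibliography}

\appendix
\section{Table of notations}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Notation} & \textbf{Description}\\
\midrule
$t$ & $\log(1/\delta)$\\
$\err(\hat T,t)$ & Worst-case $(1-e^{-t})$-quantile of the error\\
$\omega$, $\Omega$ & KL modulus and two-level modulus\\
$\tau$, $\Delta$ & Aspiration level and shape\\
$\kappa_\tau$, $\hat\kappa_\tau(x)$ & Fragility of the model and estimated fragility of $x$\\
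$d_k$, $\epsilon_k$, $w_k$ & $2+2\log(k+1)$, \ $(d_k^2/k)^{1/3}$, \ $1+7\epsilon_k$\\
$M_s$ & $sP+(1-s)Q$\\
$P^{[\lambda]}$, $Q^{[\lambda]}$ & $\frac{1+\lambda}2P+\frac{1-\lambda}2Q$ and $\frac{1-\lambda}2P+\frac{1+\lambda}2Q$\\
$\Lambda$ & $\log\frac{1+\lambda}{1-\lambda}$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{app:proofs}

\subsection{Elementary properties of the moduli}

A pair in the model is $(P,Q)=(P_\theta,P_{\theta'})$, taken together with its parameters. Its {\em gap} is $|T(\theta)-T(\theta')|$. For $\lambda\in(0,1)$, the {\em shrunk pair} $(P^{[\lambda]},Q^{[\lambda]})$ is in the model, and its gap is $\lambda$ times the original gap. Its members are mutually absolutely continuous, with log-likelihood ratio in $[-\Lambda,\Lambda]$.

\begin{enumerate}
\item[(P1)] Both moduli are nondecreasing. Also $\Omega$ is symmetric, since $\psi_s(P,Q)=\psi_{1-s}(Q,P)$.
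\item[(P2)] For any distribution $R$, Jensen's inequality gives $\psi_s(P,Q)\le(1-s)\KL(R\|P)+s\KL(R\|Q)$. Taking $R=Q$ shows that $\omega(r)\le\Omega(r,r')$ for all $r'\ge0$.
\item[(P3)] Both $\psi_s$ and $\KL$ are jointly convex and vanish on pairs of equal distributions. Hence $\psi_s(P^{[\lambda]},Q^{[\lambda]})\le\lambda\psi_s(P,Q)$, and likewise for $\KL$. For $c\ge1$, taking $\lambda=1/c$ gives $\Omega(cr_1,cr_2)\le c\,\Omega(r_1,r_2)$ and $\omega(cr)\le c\,\omega(r)$.
\item[(P4)] We have $\KL(Q\|M_s)\le-\log(1-s)$. As $T$ is not constant, $\omega(r)>0$ for all $r>0$.
\end{enumerate}

\subsection{Proof of Lemma \ref{lem:mix}}

We first show that, for $s\in(0,1)$,
\begin{align}
s\KL(P\|M_s)+(1-s)\KL(Q\|M_s)\le1-\int p^{1-s}q^s\le\psi_s(P,Q)~.\label{eq:js}
\end{align}
For $s=1/2$ this is a known comparison of the Jensen--Shannon and Hellinger divergences (see, e.g., \cite{taneja}). For $x>0$, put $m=sx+1-s$ and
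\begin{align*}
F(x):=(1-s)x+s-x^{1-s}-sx\log x+m\log m~.
\end{align*}
Then $F(1)=F'(1)=0$, and
\begin{align*}
F''(x)=\frac{s(1-s)}{x}\left(\frac1{x^s}-\frac1m\right)\ge0~,
\end{align*}
because $m\ge x^s$. So $F\ge0$. Substitute $x=p/q$ and multiply by $q$. With $m_s=sp+(1-s)q$, this gives
\begin{align*}
sp\log\frac p{m_s}+(1-s)q\log\frac q{m_s}\le(1-s)p+sq-p^{1-s}q^s~.
\end{align*}
The inequality extends to $pq=0$ by continuity. Integrating it proves the first part of \eqref{eq:js}. The second part is $1-y\le-\log y$.

Now consider the sets
\begin{align*}
\{s\in(0,1):\KL(Q\|M_s)\le r_1\},\qquad\{s\in(0,1):\KL(P\|M_s)\le r_2\}~.
\end{align*}
By \eqref{eq:js} and closeness, they cover $(0,1)$. They are relatively closed, because both divergences are finite convex functions of $s$. By (P4), the first contains all small $s$, and by symmetry the second contains all $s$ near $1$. Since $(0,1)$ is connected, they intersect.

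Finally, let the pair be in the model with gap $D$, and take $s$ in the intersection. The pairs $(M_s,Q)$ and $(M_s,P)$ have gaps $sD$ and $(1-s)D$. So $sD\le\omega(r_1)$ and $(1-s)D\le\omega(r_2)$, and adding these proves the last claim.\qed

\subsection{An auxiliary stability lemma}

\begin{lem}\label{lem:stable}
Let $1\le i\le j$ be integers, $d=d_j$ and $\epsilon=\epsilon_j$. Then
\begin{align*}
\Omega\Big(\frac{i+d}n,\frac{j+d}n\Big)\le(1+6\epsilon)\,\Omega\Big(\frac in,\frac jn\Big)~.
\end{align*}
\end{lem}

\textit{Proof:} We start with a growth bound for $A(s):=\KL(Q\|M_s)$. Its integrand can be written as $q\log(q/m_s)-q+m_s$. This vanishes at $s=0$ and has derivative $s(p-q)^2/m_s$. By Tonelli's theorem,
\begin{align*}
A(s)=\int_0^s\frac y{1-y}J(y)\,dy,\qquad J(y):=\int_{p+q>0}\frac{(p-q)^2}{q+py/(1-y)}~.
\end{align*}
So $A$ is nondecreasing. Let $G(s):=\int_0^s\frac y{1-y}dy=-s-\log(1-s)$. Since $J$ is nonincreasing, so is $A/G$. Using $G(x)\ge x^2/2$ and $G(1-x)\le\log(1/x)$, we obtain
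\begin{align}
A(1-x)\le\frac{2\log(1/x)}{x^2}A(x)\qquad\text{for }0<x\le1/2~.\label{eq:growth}
\end{align}

By (P1) and (P2), $\omega(j/n)\le\Omega(i/n,j/n)$. We distinguish three cases.

{\em Case 1: $\epsilon>1/2$.} We have $d/j=\epsilon(d/j^2)^{1/3}\le2\epsilon$. By Lemma \ref{lem:mix} and (P3), the left side is at most
\begin{align*}
2\omega((j+d)/n)\le(2+4\epsilon)\,\omega(j/n)\le(1+6\epsilon)\,\omega(j/n)~.
\end{align*}

{\em Case 2: $\epsilon\le1/2$ and $d\le\epsilon i$.} Both arguments grow by a factor of at most $1+\epsilon$, so (P3) applies.

{\em Case 3: $\epsilon\le1/2$ and $d>\epsilon i$.} Here $i+d\le2d/\epsilon$ and $d/j\le\epsilon^3\le\epsilon$. Take a $(\frac{i+d}n,\frac{j+d}n)$-close pair in the model with gap $D$, and let $s$ be given by Lemma \ref{lem:mix}. If $s\le\epsilon$, then
\begin{align*}
(1-\epsilon)D\le(1-s)D\le\omega((j+d)/n)\le(1+\epsilon)\,\omega(j/n)~.
\end{align*}
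If $s>\epsilon$, then $A(\epsilon)\le A(s)\le2d/(\epsilon n)$, and \eqref{eq:growth} gives
\begin{align*}
A(1-\epsilon)\le\frac{4d\log(1/\epsilon)}{\epsilon^3n}=\frac{4\log(1/\epsilon)}d\cdot\frac jn\le\frac jn~.
\end{align*}
The last step uses $1/\epsilon\le j^{1/3}$ and $d\ge2\log j$. Hence $(1-\epsilon)D\le\omega(j/n)$. In both subcases,
\begin{align*}
D\le\frac{1+\epsilon}{1-\epsilon}\,\omega(j/n)\le(1+4\epsilon)\,\omega(j/n)~,
\end{align*}
which completes the proof.\qed

\subsection{An auxiliary duality lemma}

\begin{lem}\label{lem:dual}
Let $r_1,r_2>0$ and $W>\Omega(r_1,r_2)$. There is a real statistic $Z$ such that, for all $\theta\in\Theta$,
\begin{align*}
P_\theta^n\big(Z>T(\theta)\big)\le e^{-nr_1},\qquad P_\theta^n\big(Z+W<T(\theta)\big)\le e^{-nr_2}~.
\end{align*}
\end{lem}

\textit{Proof:} We follow the saddle-point method of \cite{jn09} and use the following form of Fan's theorem \cite{fan}. Let $\mathcal U$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal V$ be convex. If $\Phi:\mathcal U\times\mathcal V\to\R$ is convex and lower semicontinuous on $\mathcal U$ and concave on $\mathcal V$, then $\min_{\mathcal U}\sup_{\mathcal V}\Phi=\sup_{\mathcal V}\min_{\mathcal U}\Phi$.

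For $g\in L^\infty(\nu)$ and $a,b>0$, let
\begin{align*}
\Phi(g,a,b;\theta,\theta'):=a\log\E_{P_\theta}e^{g/a}+b\log\E_{P_{\theta'}}e^{-g/b}+T(\theta')-T(\theta)+ar_1+br_2~.
\end{align*}
This is concave in $(\theta,\theta')$. The Gibbs variational formula reads $a\log\E_Pe^{g/a}=\sup_R\{\E_Rg-a\KL(R\|P)\}$, where $R$ ranges over distributions with $\KL(R\|P)<\infty$. It shows that $\Phi$ is convex and lower semicontinuous in $(g,a,b)$ when $L^\infty(\nu)$ has the weak$^*$ topology.

Choose $W'\in(\Omega(r_1,r_2),W)$ and $\lambda\in(0,1)$ with $\lambda^2W'>\Omega(r_1,r_2)$. Put
\begin{align*}
r_0:=\min\{r_1,r_2\},\qquad\eta:=\frac{W-W'}{r_1+r_2},\qquad\Gamma:=\frac{\sup T-\inf T}{(1/\lambda-1)r_0}~.
\end{align*}
Let $I\subset(0,\infty)$ be a compact interval that contains $\eta$, $\Gamma$ and $\Gamma r_0/\Lambda$. The set $\mathcal U:=\{\|g\|_\infty\le\Gamma\Lambda\}\times I^2$ is compact by the Banach--Alaoglu theorem. We claim that $\min_{\mathcal U}\Phi\le W$ for each $(\theta,\theta')$. Write $(P,Q)=(P_\theta,P_{\theta'})$ and $D=T(\theta')-T(\theta)$.

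If $D\le W'$, take $g=0$ and $a=b=\eta$.

If $D>W'$, the pair shrunk by $\lambda^2$ has a gap above $\Omega(r_1,r_2)$, so it is not $(r_1,r_2)$-close. It is obtained by shrinking twice by $\lambda$. By (P3), there is therefore $s\in(0,1)$ with
\begin{align*}
\psi:=\psi_s(P^{[\lambda]},Q^{[\lambda]})>\bar r/\lambda,\qquad\bar r:=(1-s)r_1+sr_2\ge r_0~.
\end{align*}
Let $\ell:=\log(dQ^{[\lambda]}/dP^{[\lambda]})$, with $\ell=0$ where $p+q=0$. Then
\begin{align*}
\E_{P^{[\lambda]}}e^{s\ell}=\E_{Q^{[\lambda]}}e^{-(1-s)\ell}=e^{-\psi}~.
\end{align*}
Since $|\ell|\le\Lambda$, we get $r_0\le\psi\le\Lambda\min\{s,1-s\}$. Thus
\begin{align*}
(g,a,b):=\big(\Gamma s(1-s)\ell,\ \Gamma(1-s),\ \Gamma s\big)\in\mathcal U~.
\end{align*}
The function $\ell$ has the sign of $q-p$, so $\int(q-p)e^{s\ell}=\int(q-p)(e^{s\ell}-1)\ge0$. Hence $\E_Pe^{s\ell}\le\E_{P^{[\lambda]}}e^{s\ell}=e^{-\psi}$. In the same way, $\E_Qe^{-(1-s)\ell}\le e^{-\psi}$. It follows that
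\begin{align*}
\Phi\le D-\Gamma(\psi-\bar r)\le D-\Gamma(1/\lambda-1)r_0\le0\le W~,
\end{align*}
which proves the claim.

Fan's theorem now gives one triple $(g,a,b)$ with $\Phi\le W$ for all $(\theta,\theta')$. Fix a bounded version of $g$, and set
\begin{align*}
c:=\sup_\theta\{a\log\E_{P_\theta}e^{g/a}-T(\theta)\}+ar_1,\qquad Z:=\frac1n\sum_{m=1}^ng(X_m)-c~.
\end{align*}
For every $\theta$, the definition of $c$ and the bound $\Phi\le W$ give, respectively,
\begin{align*}
\E e^{n(Z-T(\theta))/a}\le e^{-nr_1},\qquad\E e^{n(T(\theta)-Z-W)/b}\le e^{-nr_2}
\end{align*}
under $P_\theta^n$. Markov's inequality finishes the proof.\qed

\subsection{Proof of Lemma \ref{lem:conf}}

For $i,j\ge1$, let $k=\max\{i,j\}$ and $W_{ij}:=w_k\Omega(i/n,j/n)$. By (P2) and (P4), $\Omega(i/n,j/n)>0$. So Lemma \ref{lem:stable} and symmetry give $W_{ij}>\Omega(\frac{i+d_k}n,\frac{j+d_k}n)$. Let $Z_{ij}$ be the statistic of Lemma \ref{lem:dual} for these radii and this width. Define
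\begin{align*}
\lcb_i:=\sup_jZ_{ij},\qquad\ucb_j:=\inf_i\,(Z_{ij}+W_{ij})~.
\end{align*}
Then $\ucb_j-\lcb_i\le W_{ij}$. Since $d_k\ge d_j$,
\begin{align*}
\sum_{j\ge1}P_\theta^n\big(Z_{ij}>T(\theta)\big)\le e^{-i-2}\sum_{j\ge1}(j+1)^{-2}\le e^{-i-2}~.
\end{align*}
Thus $P_\theta^n(\lcb_i>T(\theta))\le e^{-i-2}$, and $\lcb_i$ is almost surely finite by the Borel--Cantelli lemma. The same argument applies to $\ucb_j$. At a common level $k$, the two failure probabilities add up to at most $2e^{-k-2}\le e^{-k-1}$.\qed

\subsection{Proofs of Lemma \ref{lem:frag} and Theorem \ref{thm:upper}}

We work on the event that all confidence bounds are finite, and set $\hat T=0$ outside it. For $\kappa\ge0$, let $\rho_k(\kappa):=w_k(\tau+\kappa\Delta(k/n))$. By \eqref{eq:est}, $\hat\kappa_\tau(x)\le\kappa$ holds exactly when
\begin{align*}
\sup_j\{\ucb_j-\rho_j(\kappa)\}\le x\le\inf_i\{\lcb_i+\rho_i(\kappa)\}~.
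\end{align*}
Such a real $x$ exists exactly when
\begin{align}
\ucb_j-\lcb_i\le\rho_i(\kappa)+\rho_j(\kappa)\qquad\text{for all }i,j~.\label{eq:pairs}
\end{align}

The sequence $w_k$ is decreasing, because the derivative of $d_k/\sqrt k$ has the sign of $1-\frac2{k+1}-\log(k+1)$, which is negative for $k\ge1$. Also $\kappa_\tau<\infty$, because $T$ is bounded. Lemma \ref{lem:conf} and \eqref{eq:kappa} give
\begin{align*}
\ucb_j-\lcb_i\le w_{\max\{i,j\}}\big(2\tau+\kappa_\tau\Delta(i/n)+\kappa_\tau\Delta(j/n)\big)\le\rho_i(\kappa_\tau)+\rho_j(\kappa_\tau)~.
\end{align*}
So the least $\kappa\ge0$ that satisfies \eqref{eq:pairs}, which we call $\hat\kappa$, is at most $\kappa_\tau$. It is a countable supremum of measurable functions. The largest minimizer is $\hat T=\inf_i\{\lcb_i+\rho_i(\hat\kappa)\}$, which is measurable. This proves Lemma \ref{lem:frag}.

For Theorem \ref{thm:upper}, let $k=\lfloor t\rfloor$. With probability at least $1-e^{-k-1}\ge1-e^{-t}$, we have $T(\theta)\in[\lcb_k,\ucb_k]$. On that event,
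\begin{align*}
|\hat T-T(\theta)|\le\max\{\hat T-\lcb_k,\ \ucb_k-\hat T\}\le\rho_k(\kappa_\tau)\le w_k\big(\tau+\kappa_\tau\Delta(t/n)\big)~,
\end{align*}
as claimed.\qed

\subsection{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:subg}}

Let $r_1=t_1/n$ and $r_2=t_2/n$. Take an $(r_1,r_2)$-close pair in the model with gap $D$. Shrink it by $\lambda$, and call the result $(P,Q)=(P_\theta,P_{\theta'})$. This pair is still close by (P3), its gap is $\lambda D$, and $\ell:=\log(dQ/dP)$ satisfies $|\ell|\le\Lambda$.

The function $\psi(s):=-\log\E_Pe^{s\ell}$ is smooth on $[0,1]$, vanishes at both ends, and is at most $\Lambda$. Let $s$ maximize $\psi(s)-(1-s)r_1-sr_2$ over $[0,1]$. By closeness, the maximum is at most $0$. The derivative $\xi:=\psi'(s)-(r_2-r_1)$ at the maximizer satisfies $s\xi\ge0$ and $(1-s)\xi\le0$. Define $dR:=e^{s\ell+\psi(s)}dP$. Since $\E_R\ell=-\psi'(s)$,
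\begin{align*}
\KL(R\|P)&=\psi(s)-s(r_2-r_1)-s\xi\le r_1~,\\
\KL(R\|Q)&=\psi(s)+(1-s)(r_2-r_1)+(1-s)\xi\le r_2~.
\end{align*}

Let $Y:=\log(dR/dP)$, so that $Y\le2\Lambda$ and $\E_Re^{-Y}=1$. For all real $y$, we have $y+e^{-y}-1\ge y^2/(2+y^+)$. For $y\le0$ this follows from Taylor's formula, and for $y>0$ it is equivalent to $\tanh(y/2)\le y/2$. Therefore
\begin{align*}
\E_RY^2\le2(1+\Lambda)\KL(R\|P)\le2(1+\Lambda)r_1~.
\end{align*}
By Chebyshev's inequality, $\sum_{m=1}^nY(X_m)\le t_1+\sqrt{8(1+\Lambda)t_1}$ with $R^n$-probability at least $3/4$. So every event $E$ with $R^n(E)\ge1/2$ satisfies
\begin{align*}
P^n(E)\ge\tfrac14\exp\big(-t_1-\sqrt{8(1+\Lambda)t_1}\big)>e^{-\bar t_1}~.
\end{align*}
The same argument with $\log(dR/dQ)\le2\Lambda$ gives $Q^n(E)>e^{-\bar t_2}$.

Suppose that $\err(\hat T,\bar t_1)+\err(\hat T,\bar t_2)<\lambda D$. Then the events
\begin{align*}
\{|\hat T-T(\theta)|>\err(\hat T,\bar t_1)\},\qquad\{|\hat T-T(\theta')|>\err(\hat T,\bar t_2)\}
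\end{align*}
cover the sample space. One of them has $R^n$-probability at least $1/2$, which contradicts the definition of $\err$. Taking the supremum over close pairs proves the inequality of the theorem. Its last claim follows by taking $t_1,t_2$ to be integers.

The first part of Corollary \ref{cor:subg} follows from Theorem \ref{thm:kl}. For the second, fix $r>0$ and take $t_1=nr$ and $t_2=t_0$. For large $n$, Theorem \ref{thm:lower} and (P2) give
\begin{align*}
\lambda\omega(r)\le\sigma'\big(\sqrt{2\bar t_1/n}+\sqrt{2\bar t_2/n}\big)~.
\end{align*}
The right side tends to $\sigma'\sqrt{2r}$ as $n\to\infty$. Then let $\lambda\uparrow1$.\qed

\subsection{Proof of Theorem \ref{thm:price}}

The moduli are monotone, and consecutive terms of $(t/n)_{n\ge1}$ have ratio tending to $1$. So, for fixed $t$, the upper limits that define $K$ and $H$ are unchanged when taken along $r=t/n$.

{\em Untuned estimators.} Theorem \ref{thm:kl} gives $C_{\rm untuned}\le K$. Let $(\hat T_n)$ have a finite constant. Then $V:=\limsup_nn^\gamma\err(\hat T_n,\bar t_2)$ is finite for some $t_2>0$. By Theorem \ref{thm:lower} and (P2),
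\begin{align*}
\limsup_{n\to\infty}n^\gamma\err(\hat T_n,\bar t)\ge\lambda Kt^\gamma-V\qquad\text{for all }t>0~.
\end{align*}
Since $\bar t/t\to1$, the constant is at least $\lambda K$. Let $\lambda\uparrow1$.

{\em Tuned estimators.} Apply Lemma \ref{lem:dual} with $r_1=r_2=(t+1)/n$ and $W=(1+1/t)\Omega(r_1,r_2)$. The estimator $Z+W/2$ has error at most $W/2$ at level $t$, so $C_{\rm tuned}\le H$. Theorem \ref{thm:lower} with $t_1=t_2=t$, applied to the estimator tuned to $\bar t$, gives $C_{\rm tuned}\ge\lambda H$ for every $\lambda<1$.

{\em The ratio.} By (P2), $K\le2H$. For the other bound, take an $(r,r)$-close pair in the model with gap $D$. Let $N=(P+Q)/2$ and $y=(p-q)/(p+q)$. Closeness at $s=1/2$ gives
\begin{align}
\E_N\big[1-\sqrt{1-y^2}\big]=1-\int\sqrt{pq}\le r~.\label{eq:hell}
\end{align}
Shrink the pair by $\lambda=\sqrt3/2$. The shrunk densities with respect to $N$ are $1\pm\lambda y$, so
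\begin{align*}
\KL(P^{[\lambda]}\|Q^{[\lambda]})+\KL(Q^{[\lambda]}\|P^{[\lambda]})=\E_N\Big[2\lambda y\log\frac{1+\lambda y}{1-\lambda y}\Big]=3\,\E_N\sum_{k\ge1}a_ky^{2k}~,
\end{align*}
where $a_k=(3/4)^{k-1}/(2k-1)$. On the other hand, $2(1-\sqrt{1-y^2})=\sum_{k\ge1}b_ky^{2k}$ with $b_1=1=a_1$ and
\begin{align*}
\frac{b_{k+1}}{b_k}=\frac{2k-1}{2k+2}\ge\frac34\cdot\frac{2k-1}{2k+1}=\frac{a_{k+1}}{a_k}\qquad\text{for }k\ge1~.
\end{align*}
Thus $a_k\le b_k$ for all $k$, and by \eqref{eq:hell} the two divergences add up to at most $6r$. One of them is at most $3r$, so $\lambda D\le\omega(3r)$. This shows that $\Omega(r,r)/2\le\omega(3r)/\sqrt3$, and hence $H\le3^{\gamma-1/2}K$.\qed

\subsection{Proof of Theorem \ref{thm:heavy}}

We first compute the moduli of the convex class $\mathcal N:=\{P:\E_P|X|^\alpha\le1\}$, and then pass to $\mathcal M_\alpha$.

{\em Step 1: $\omega(r)\le K_\alpha r^\gamma$ on $\mathcal N$.} Since $\phi(u)\ge(u-1)^2/(2\max\{1,u\})$, we have $h(u)\le2\max\{1,u\}$. So $K_\alpha$ is finite. Its definition implies
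\begin{align*}
\frac{h(u)-K_\alpha^\alpha}{u-1}\le\frac{K_\alpha^\alpha-h(v)}{1-v}\qquad\text{for }0<v<1<u~.
\end{align*}
Let $a$ be the supremum of the left side, and let $b:=K_\alpha^\alpha-a$. Then $h(u)\le au+b$ for all positive $u\ne1$. Letting $u\to\infty$ gives $a\ge1$, and letting $u\to0$ gives $b\ge0$.

Take $P,Q\in\mathcal N$ with $\KL(Q\|P)\le r$. We have $\KL(Q\|P)=\int\chi$, where $\chi=q\phi(p/q)$ on $\{q>0\}$ and $\chi=p$ on $\{q=0\}$. Where $p\ne q$, the ratio $|p-q|^\alpha/\chi^{\alpha-1}$ equals $qh(p/q)$ or $p$, so it is at most $ap+bq$. H\"older's inequality gives
\begin{align*}
|\E_PX-\E_QX|\le\int|x||p-q|\le\Big(\int|x|^\alpha(ap+bq)\Big)^{1/\alpha}\Big(\int\chi\Big)^\gamma\le K_\alpha r^\gamma~.
\end{align*}

{\em Step 2: this constant is sharp.} Fix $0<u_2<1<u_1$ and a large $z$. For $i=1,2$, let
\begin{align*}
\pi_1=\frac{1-u_2}{u_1-u_2},\qquad\pi_2=1-\pi_1,\qquad x_i=\frac{z\,\phi(u_i)}{|u_i-1|},\qquad m_i=\frac{\pi_i}{x_i^\alpha}~.
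\end{align*}
Let $Q$ put masses $m_1,m_2$ at $x_1,-x_2$. Let $P$ put masses $u_1m_1,u_2m_2$ at the same points. Both put their remaining mass at $0$. Their $\alpha$-th moments are $\pi_1+\pi_2=1$ and $u_1\pi_1+u_2\pi_2=1$. With $S:=\pi_1h(u_1)+\pi_2h(u_2)$,
\begin{align*}
\E_PX-\E_QX=Sz^{1-\alpha},\qquad\KL(Q\|P)=Sz^{-\alpha}+O(z^{-2\alpha})~.
\end{align*}
As $z\to\infty$, the gap divided by $\KL(Q\|P)^\gamma$ tends to $S^{1/\alpha}$. The supremum of this limit over $u_1,u_2$ is $K_\alpha$. So $K=K_\alpha$ for $\mathcal N$.

{\em Step 3: $\Omega(r,r)\le2H_\alpha r^\gamma$ on $\mathcal N$, and this is sharp.} For $y\in(0,1]$, put $\beta=1-\sqrt{1-y^2}$. Then
\begin{align*}
y^\alpha/\beta^{\alpha-1}=\beta^{1-\alpha/2}(2-\beta)^{\alpha/2}\le H_\alpha^\alpha~,
\end{align*}
with equality at $\beta=2-\alpha$. For an $(r,r)$-close pair, \eqref{eq:hell} and H\"older's inequality therefore give
\begin{align*}
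|\E_PX-\E_QX|\le2\,\E_N\big[|X||y|\big]\le2H_\alpha\,\E_N\big[|X|\beta^\gamma\big]\le2H_\alpha r^\gamma~.
\end{align*}
For sharpness, take $\beta=2-\alpha$ and the corresponding $y$. Let $P$ put masses $z^{-\alpha}(1\pm y)/2$ at $\pm z$ and the rest at $0$, and let $Q$ be its reflection. The function $s\mapsto\psi_s(P,Q)$ is concave and symmetric about $1/2$. So the pair is $(r,r)$-close for $r=-\log(1-\beta z^{-\alpha})$. Its gap is $2yz^{1-\alpha}\sim2H_\alpha r^\gamma$ as $z\to\infty$. So $H=H_\alpha$ for $\mathcal N$.

{\em Step 4: lower bounds for $\mathcal M_\alpha$.} Fix $\eta\in(0,1)$. Restrict $\mathcal N$ to means in $[-\eta,\eta]$, and divide all observations by $1+\eta$. The resulting class is convex, and it lies in $\mathcal M_\alpha$ by Minkowski's inequality. The means in Steps 2 and 3 tend to $0$, so this class has $K=K_\alpha/(1+\eta)$ and $H=H_\alpha/(1+\eta)$. The lower bounds in Theorem \ref{thm:price} do not use domination. Apply them and let $\eta\downarrow0$.

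{\em Step 5: upper bounds for $\mathcal M_\alpha$.} Fix $\eta\in(0,1/2)$, and let $\mu$ be the true mean. By the von Bahr--Esseen inequality \cite{vonbahr}, the average $\bar X_m$ of $m$ observations satisfies $\E|\bar X_m-\mu|^\alpha\le2m^{1-\alpha}$. Choose $m$ with $2m^{1-\alpha}\le\eta^\alpha/4$. Let $\mu_0$ be a median of $\lfloor\eta n/m\rfloor$ disjoint block averages. By Markov's and Hoeffding's inequalities, $|\mu_0-\mu|\le\eta$ except with probability $\exp(-\lfloor\eta n/m\rfloor/8)$.

There remain $n'\ge(1-\eta)n$ observations. Subtract $\mu_0$ from each, and round it to the grid $(\eta/n)\mathbb Z$. Condition on a value of $\mu_0$ within $\eta$ of $\mu$. The rounded observations are then independent and identically distributed. Their mean is within $\eta/n$ of $\mu-\mu_0$, and their $\alpha$-th absolute moment is at most $(1+2\eta)^\alpha$.

The distributions on the grid that obey this moment bound form a convex model satisfying Assumption \ref{ass}. By Step 1, its KL modulus is at most $(1+2\eta)K_\alpha r^\gamma$. Run the estimator of Theorem \ref{thm:kl} on the rounded observations, and add $\mu_0$. Whenever $t\ge1$ and $t+1\le\lfloor\eta n/m\rfloor/8$, the two stages fail with total probability at most $2e^{-t-1}\le e^{-t}$, and
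\begin{align*}
\err(\hat T,t)\le w_{\lfloor t+1\rfloor}(1+2\eta)K_\alpha\Big(\frac{t+1}{(1-\eta)n}\Big)^\gamma+\frac\eta n~.
\end{align*}
Taking $\eta$ small, then $t_0$ large and $c$ small, proves the last claim of the theorem. In particular, $C_{\rm untuned}\le K_\alpha$. The same reduction, with Step 3 and the tuned estimator from the proof of Theorem \ref{thm:price}, gives $C_{\rm tuned}\le H_\alpha$.

{\em Step 6: the price.} The ratio bounds of Theorem \ref{thm:price}, applied to $\mathcal N$, give $3^{1/\alpha-1/2}\le K_\alpha/H_\alpha\le2$. As $\alpha\downarrow1$, we have $H_\alpha\to1$ and $h(u)\to|u-1|$ pointwise. Hence
\begin{align*}
\liminf_{\alpha\downarrow1}K_\alpha\ge\sup_{0<v<1<u}\frac{2(u-1)(1-v)}{u-v}=2~,
\end{align*}
and the ratio tends to $2$.\qed

\subsection{Proof of Theorem \ref{thm:density}}

The model is convex and satisfies Assumption \ref{ass}. By Theorem \ref{thm:price}, it suffices to compute $K$ and $H$.

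If $f,g\in\Theta$ have gap $D$, then $|f(x)-g(x)|\ge(D-2L|x|)^+$. So $\int(f-g)^2\ge D^3/(3L)$. Since $f,g\le B$,
\begin{align*}
\KL(g\|f)\ge\int\frac{(f-g)^2}{2B}\ge\frac{D^3}{6LB},\qquad\psi_{1/2}(f,g)\ge\frac12\int(\sqrt f-\sqrt g)^2\ge\frac{D^3}{24LB}~.
\end{align*}
This gives $K\le(6LB)^{1/3}$ and $H\le(3LB)^{1/3}$.

For the reverse inequalities, fix $B'\in(0,B)$. As $B'^2<L$, there is a symmetric trapezoidal density $f_0\in\Theta$ that equals $B'$ on an interval $[-x_0,x_0]$ with $x_0>0$. Let $g_0$ be a fixed Lipschitz probability density supported in $[x_0/2,x_0]$. For small $D$, the functions
\begin{align*}
f_\pm(x):=f_0(x)\pm\Big((D/2-L|x|)^+-\frac{D^2}{4L}g_0(x)\Big)
\end{align*}
belong to $\Theta$ and have gap $D$. The perturbation tends to $0$ uniformly, and its squared integral is $D^3/(12L)+O(D^4)$. A second-order expansion of $\phi$ at $1$ gives, as $D\to0$,
\begin{align*}
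\KL(f_+\|f_-)\sim\frac{D^3}{6LB'},\qquad\KL(f_0\|f_\pm)\sim\frac{D^3}{24LB'}~.
\end{align*}
The first relation gives $K\ge(6LB')^{1/3}$. The second, together with (P2) for $R=f_0$, gives $H\ge(3LB')^{1/3}$. Let $B'\uparrow B$.\qed

\end{document}
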